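# On the asymptotic efficiency of multilinear principal component analysis: a short proof

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Multilinear principal component analysis and two-directional two-dimensional principal component analysis both estimate the signal subspace of matrix-valued data. Hung et al. (2012) showed that the first is asymptotically at least as efficient as the second for normal observations of fixed size, when the noise is isotropic and the ranks are correctly specified. We give a short, self-contained proof. One block of a commutation relation yields the influence functions of both estimators, and these differ by a term that is linear in an independent block of noise. The proof does not need the original assumption of distinct eigenvalues, and it gives the efficiency gain explicitly. It also corrects the published condition for equality: with positive noise variance, the gain vanishes exactly when at least one of the two directions is left unreduced. An example shows that the inequality can be reversed for nonnormal data.

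*Some key words*: Asymptotic efficiency; Dimension reduction; Influence function; Kronecker envelope; Principal component analysis.

## 1. INTRODUCTION

A sample of matrices can be compressed by projecting the columns onto one subspace and the rows onto another. Two-directional two-dimensional principal component analysis (Zhang & Zhou, 2005) chooses the two subspaces separately, whereas multilinear principal component analysis (Ye, 2005; Lu et al., 2008) chooses them jointly. Hung et al. (2012) developed an asymptotic theory for the joint method. It culminates in their Theorem 4, which states that, under a normal model with isotropic noise and known ranks, the joint estimator has an asymptotic covariance no larger than that of the separate one.

Later work has taken up related questions. Schott (2014) derived tests of the underlying Kronecker envelope model, and Huang & Huang (2021) studied the efficiency of a procedure in which ordinary principal component analysis follows the multilinear projection. Yu et al. (2022) showed that projecting in one direction improves estimation in the other for large matrix factor models. Yang et al. (2026) obtained error rates for a spatial-sign version of the joint method.

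The only proof of the efficiency theorem known to us is the original one. It differentiates two coupled systems of eigenvector equations, carries out a second differentiation for the competing method, and combines the resulting Jacobians with the Wishart covariance through Moore–Penrose inverses and commutation matrices. In this paper these steps are replaced by one lemma, which covers both methods and both directions, and one conditional expectation. The lemma includes a proof of consistency. Beyond elementary facts on convergence in probability, we use only the central limit theorem and the extremal property of leading eigenvectors. The inequality is proved under weaker hypotheses than the original ones. The published equality condition is false when exactly one direction is reduced, and we prove the correct condition in its place.

Several ingredients are borrowed. The plan of writing one estimator as the other plus an uncorrelated term is that of Hung et al. (2012), who also found that the two directions decouple to first order. Yang et al. (2026, Theorem 4.3) use an invariance similar to (4) below in a separable elliptical model. Asymptotic theory for eigenprojections is classical (Tyler, 1981), and our block equation (A2) is of a type standard in the perturbation theory of invariant subspaces (Davis & Kahan, 1970). Our contribution is the short argument that combines them.

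Throughout, $\|\cdot\|$ is the Frobenius norm, $\otimes$ is the Kronecker product and $\mathrm{vec}$ stacks columns. All projections are orthogonal. For an asymptotically normal estimator, $\mathrm{acov}$ denotes the covariance of the limiting distribution of $n^{1/2}$ times its error. We write $M\geqslant 0$ if $M$ is positive semidefinite. Limits are taken as $n\to\infty$ with all dimensions fixed.

## 2. MULTILINEAR PRINCIPAL COMPONENT ANALYSIS

### 2·1. *Statistical model*

The observations $X_1,\ldots,X_n$ are independent and distributed as the $p\times q$ matrix

$$X=\mu+A_0UB_0^{\mathrm T}+\varepsilon. \tag{1}$$

Here $A_0\in\Re^{p\times p_0}$ and $B_0\in\Re^{q\times q_0}$ have orthonormal columns, with $1\leqslant p_0\leqslant p$ and $1\leqslant q_0\leqslant q$. The random matrices $U$ and $\varepsilon$ are independent with mean zero, and $\mathrm{cov}\{\mathrm{vec}(\varepsilon)\}=\sigma^2I_{pq}$ with $\sigma^2>0$.

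*Condition* 1. The moment $E(\|X\|^4)$ is finite, and both $\Lambda=E(UU^{\mathrm T})$ and $\Xi=E(U^{\mathrm T}U)$ are positive definite.

The moment requirement is automatic for normal data. Hung et al. (2012) also require each of $\Lambda$ and $\Xi$ to have distinct eigenvalues, which we do not.

Put $P_0=A_0A_0^{\mathrm T}$ and $R_0=B_0B_0^{\mathrm T}$. The parameter of interest is $\Pi_0=R_0\otimes P_0$, the projection onto the Kronecker envelope $\mathrm{span}(B_0\otimes A_0)$.

### 2·2. *A common criterion for the two methods*

For a $q\times q$ matrix $R$, let $F_n(R)=n^{-1}\sum_{i=1}^n(X_i-\bar X)R(X_i-\bar X)^{\mathrm T}$, where $\bar X$ is the sample mean. For projections $P$ on $\Re^p$ and $R$ on $\Re^q$, define

$$f_n(P,R)=\frac1n\sum_{i=1}^n\|P(X_i-\bar X)R\|^2=\mathrm{tr}\{PF_n(R)\}. \tag{2}$$

Multilinear principal component analysis takes a maximizer $(\hat P,\hat R)$ of (2) at ranks $(p_0,q_0)$, and estimates $\Pi_0$ by $\hat\Pi=\hat R\otimes\hat P$.

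The two-directional two-dimensional estimator is $\hat\Pi^*=\hat R^*\otimes\hat P^*$. Here $\hat P^*$ projects onto the span of $p_0$ leading eigenvectors of $F_n(I_q)$, and $\hat R^*$, of rank $q_0$, is obtained in the same way from the transposed data. Ties may be broken by any measurable rule. In the notation of Hung et al. (2012), $\hat\Pi=P_{\hat B\otimes\hat A}$ and $\hat\Pi^*=P_{\hat B^*\otimes\hat A^*}$.

Recall the extremal property of leading eigenvectors (Fan, 1949): for symmetric $H$, a projection $P$ maximizes $\mathrm{tr}(PH)$ among projections of rank $k$ if and only if its range is spanned by $k$ leading eigenvectors of $H$. In particular, every maximizer commutes with $H$. By this property, $(\hat P^*,I_q)$ maximizes (2) at ranks $(p_0,q)$, and $(I_p,\hat R^*)$ maximizes it at ranks $(p,q_0)$. The two methods therefore solve the same problem at different ranks and can be analysed together.

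## 3. ASYMPTOTIC PROPERTIES

### 3·1. *Preliminary*

Complete $A_0$ and $B_0$ to orthogonal matrices $O_1$ and $O_2$, and replace $X$ by $O_1^{\mathrm T}(X-\mu)O_2$. This preserves the assumptions and multiplies $\mathrm{vec}(\hat\Pi)$ and $\mathrm{vec}(\hat\Pi^*)$ by the same orthogonal matrix, so it changes neither the ordering nor the traces of their asymptotic covariances. We use these coordinates from now on. Thus $P_0=\mathrm{diag}(I_{p_0},0)$, $R_0=\mathrm{diag}(I_{q_0},0)$ and

$$X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}=Y+\varepsilon,\qquad Y=\begin{pmatrix}U&0\\0&0\end{pmatrix}. \tag{3}$$

Double subscripts always denote blocks for the partitions $p=p_0+(p-p_0)$ and $q=q_0+(q-q_0)$. Products involving an empty block are zero.

For every nonrandom $q\times q$ matrix $R$ we have $E(\varepsilon R\varepsilon^{\mathrm T})=\sigma^2\mathrm{tr}(R)I_p$, and hence

$$F(R)=E(XRX^{\mathrm T})=\begin{pmatrix}E(UR_{11}U^{\mathrm T})&0\\0&0\end{pmatrix}+\sigma^2\mathrm{tr}(R)I_p. \tag{4}$$

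The off-diagonal blocks vanish whatever $R$ is. For this reason, estimating one projection has no first-order effect on the estimate of the other, and no coupled system has to be solved.

### 3·2. *Asymptotic normality*

For a rectangular matrix $L$, write

$$s(L)=\begin{pmatrix}0&L^{\mathrm T}\\L&0\end{pmatrix}.$$

LEMMA 1. *Suppose that* (1) *and Condition* 1 *hold. Let $W$ be either $R_0$ or $I_q$, and let $(P,R)$ maximize* (2) *among pairs of projections with the same ranks as $(P_0,W)$. Then*

$$n^{1/2}(P-P_0)=n^{-1/2}\sum_{i=1}^n s\{(X_iWX_i^{\mathrm T})_{21}\Lambda^{-1}\}+o_p(1),$$

*and the summands have mean zero and finite variance.*

To pass to Kronecker products, define the linear map $J(L,M)=R_0\otimes s(L)+s(M)\otimes P_0$, and put

$$\psi(X)=J\big(X_{21}X_{11}^{\mathrm T}\Lambda^{-1},\;X_{12}^{\mathrm T}X_{11}\Xi^{-1}\big),\qquad
\delta(X)=J\big(X_{22}X_{12}^{\mathrm T}\Lambda^{-1},\;X_{22}^{\mathrm T}X_{21}\Xi^{-1}\big).$$

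THEOREM 1. *Under* (1) *and Condition* 1,

$$n^{1/2}(\hat\Pi-\Pi_0)=n^{-1/2}\sum_{i=1}^n\psi(X_i)+o_p(1),$$

$$n^{1/2}(\hat\Pi^*-\Pi_0)=n^{-1/2}\sum_{i=1}^n\{\psi(X_i)+\delta(X_i)\}+o_p(1).$$

*After vectorization, the left-hand sides have centred normal limits with covariances $\mathrm{cov}\{\mathrm{vec}(\psi)\}$ and $\mathrm{cov}\{\mathrm{vec}(\psi+\delta)\}$, respectively.*

### 3·3. *Asymptotic efficiency*

The noise block $X_{22}$ does not appear in $\psi$, while $\delta$ is linear in it. This gives the main result.

THEOREM 2. *Suppose that* (1) *and Condition* 1 *hold and that $\mathrm{vec}(X)$ is normal. Then*

$$\Delta=\mathrm{acov}\{\mathrm{vec}(\hat\Pi^*)\}-\mathrm{acov}\{\mathrm{vec}(\hat\Pi)\}=\mathrm{cov}\{\mathrm{vec}(\delta)\}\geqslant0, \tag{5}$$

*and*

$$\mathrm{tr}(\Delta)=2\sigma^4(p-p_0)(q-q_0)\{q_0\,\mathrm{tr}(\Lambda^{-2})+p_0\,\mathrm{tr}(\Xi^{-2})\}. \tag{6}$$

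*In particular, $\Delta=0$ if and only if $p_0=p$ or $q_0=q$.*

*Remark* 1. Theorem 4 of Hung et al. (2012) states that equality requires both $p_0=p$ and $q_0=q$. Example 1 below contradicts this. Their proof compares the estimated basis matrices and passes to projections by the delta method. That step preserves the inequality, but it can turn a nonzero difference into zero, because rotating a basis within its span leaves the projection unchanged.

*Remark* 2. The proof of (5) uses normality only through $E(X_{22}\mid X_{11},X_{12},X_{21})=0$. Under (1) and Condition 1, therefore, (5) also holds for nonnormal $U$ and spherically distributed $\mathrm{vec}(\varepsilon)$, since changing the sign of $X_{22}$ then preserves the law of $X$.

## 4. TWO EXAMPLES

*Example* 1. Let $p=q=p_0=2$ and $q_0=1$. Take $U\sim N\{0,\mathrm{diag}(2,1)\}$, and let $\varepsilon$ have independent standard normal entries. All the hypotheses of Hung et al. (2012, Theorem 4) hold, including distinctness of the eigenvalues. The only projection of rank two on $\Re^2$ is $I_2$, so $\hat P=\hat P^*=I_2$. Both $\hat R$ and $\hat R^*$ then maximize $f_n(I_2,R)$ at rank one. The two methods are identical, although $(p_0,q_0)\ne(p,q)$.

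*Example* 2. Normality cannot simply be dropped from Theorem 2. Let $p=q=2$ and $p_0=q_0=1$. Let $U,e_1,e_2,e_3$ be independent and uniform on $\{-1,1\}$, and in (3) take

$$\varepsilon=\begin{pmatrix}e_1&e_2\\e_3&-e_1e_2e_3\end{pmatrix}.$$

The entries of $\varepsilon$ are uncorrelated, so (1) and Condition 1 hold with $\sigma^2=\Lambda=\Xi=1$. Here $\psi+\delta=J(e_3U,e_2U)$ and $\delta=-J(e_1e_3,e_1e_2)$, and these two matrices are uncorrelated. Since $\psi=(\psi+\delta)-\delta$, Theorem 1 gives

$$\mathrm{acov}\{\mathrm{vec}(\hat\Pi^*)\}-\mathrm{acov}\{\mathrm{vec}(\hat\Pi)\}=-\mathrm{cov}\{\mathrm{vec}(\delta)\}\neq0.$$

The ordering of the two methods is thus reversed.

## APPENDIX

### *Technical details*

*Proof of Lemma* 1. The coefficients of the linear map $F_n$ are sample covariances of entries of $X$, and those of $F$ are the corresponding population covariances. By the central limit theorem, the linear map $Z_n=n^{1/2}(F_n-F)$ is $O_p(1)$.

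We first prove consistency. For nonrandom projections put

$$f(P,R)=\mathrm{tr}\{PF(R)\}=E(\|PYR\|^2)+\sigma^2\mathrm{tr}(P)\mathrm{tr}(R),$$

and let $\lambda>0$ be the least eigenvalue of $\Lambda$. Since $P_0YW=Y$, $\|PYR\|\leqslant\|PY\|$ and $I-P_{11}\geqslant0$, every pair with the ranks of $(P_0,W)$ satisfies

$$\begin{aligned}f(P_0,W)-f(P,R)&\geqslant E(\|Y\|^2-\|PY\|^2)=\mathrm{tr}\{(I-P_{11})\Lambda\}\\&\geqslant\lambda\,\mathrm{tr}(I-P_{11})=\tfrac12\lambda\|P-P_0\|^2.\end{aligned} \tag{A1}$$

From now on $(P,R)$ is the maximizer of $f_n$. The left-hand side of (A1) is then at most $2\sup|f_n-f|=O_p(n^{-1/2})$, where the supremum is over pairs of projections. Hence $P=P_0+o_p(1)$. Also $R=W+o_p(1)$: this is trivial if $W=I_q$, and follows by transposing the data if $W=R_0$.

We next find the off-diagonal block of $P$. Since $P$ maximizes $\mathrm{tr}\{PF_n(R)\}$ at rank $p_0$, it commutes with $F_n(R)$, and so with $H=F_n(R)-\sigma^2\mathrm{tr}(R)I_p$. The lower left block of $PH=HP$ reads

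$$P_{21}H_{11}-H_{22}P_{21}=H_{21}P_{11}-P_{22}H_{21}. \tag{A2}$$

From $F_n=F+n^{-1/2}Z_n$, equation (4) and $R_{11}=I+o_p(1)$, we obtain

$$H_{11}=\Lambda+o_p(1),\qquad H_{22}=o_p(1),\qquad n^{1/2}H_{21}=Z_n(R)_{21}=Z_n(W)_{21}+o_p(1).$$

As $P_{11}=I+o_p(1)$ and $P_{22}=o_p(1)$, the right-hand side of (A2), multiplied by $n^{1/2}$, equals $Z_n(W)_{21}+o_p(1)$. On the left-hand side, the linear map $L\mapsto LH_{11}-H_{22}L$ converges in probability to the invertible map $L\mapsto L\Lambda$. Therefore

$$n^{1/2}P_{21}=Z_n(W)_{21}\Lambda^{-1}+o_p(1). \tag{A3}$$

For the diagonal blocks, $P^2=P$ gives $(P-P_0)^2=\mathrm{diag}(I-P_{11},P_{22})$. The block-diagonal part of $P-P_0$ thus has norm at most $\|P-P_0\|^2$, so that

$$\|P-P_0\|\leqslant2\|P_{21}\|+\|P-P_0\|^2.$$

By consistency and (A3), $\|P-P_0\|=O_p(n^{-1/2})$, and hence $P-P_0=s(P_{21})+O_p(n^{-1})$.

Finally, $F(W)_{21}=0$ and $\bar XW\bar X^{\mathrm T}=O_p(n^{-1})$, so

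$$Z_n(W)_{21}=n^{-1/2}\sum_{i=1}^n(X_iWX_i^{\mathrm T})_{21}+o_p(1).$$

The summands have mean zero by (4) and finite variance by Condition 1. Substitution in (A3) gives the result. □

*Proof of Theorem* 1. We have

$$(XR_0X^{\mathrm T})_{21}=X_{21}X_{11}^{\mathrm T},\qquad (XX^{\mathrm T})_{21}=X_{21}X_{11}^{\mathrm T}+X_{22}X_{12}^{\mathrm T}.$$

Lemma 1 with $W=R_0$ expands $\hat P$, and with $W=I_q$ it expands $\hat P^*$. Applied to the transposed data, it expands $\hat R$ and $\hat R^*$, with $\Xi$ in place of $\Lambda$ and with the blocks $X_{12}^{\mathrm T}X_{11}$ and $X_{12}^{\mathrm T}X_{11}+X_{22}^{\mathrm T}X_{21}$, respectively. Insert these expansions into

$$\hat\Pi-\Pi_0=R_0\otimes(\hat P-P_0)+(\hat R-R_0)\otimes P_0+O_p(n^{-1})$$

and its analogue for $\hat\Pi^*$, and apply the central limit theorem. □

*Proof of Theorem* 2. By (3), $X_{22}$ has mean zero and is uncorrelated with $(X_{11},X_{12},X_{21})$. By normality it is independent of these three blocks. Given them, $\psi$ is fixed and $\delta$ is linear in $X_{22}$, so $\delta$ has conditional mean zero. Thus $\psi$ and $\delta$ are uncorrelated, and Theorem 1 gives (5).

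The two summands of $J(L,M)$ are orthogonal because $\mathrm{tr}\{P_0s(L)\}=0$, so $\|J(L,M)\|^2=2q_0\|L\|^2+2p_0\|M\|^2$. Moreover, $E(X_{22}^{\mathrm T}X_{22})=(p-p_0)\sigma^2I$ and $E(X_{12}X_{12}^{\mathrm T})=(q-q_0)\sigma^2I$. By independence,

$$E(\|X_{22}X_{12}^{\mathrm T}\Lambda^{-1}\|^2)=\sigma^4(p-p_0)(q-q_0)\,\mathrm{tr}(\Lambda^{-2}).$$

The same formula holds for $X_{22}^{\mathrm T}X_{21}\Xi^{-1}$, with $\Xi$ in place of $\Lambda$. Since $\mathrm{tr}(\Delta)=E(\|\delta\|^2)$, this proves (6). A positive semidefinite matrix is zero exactly when its trace is zero, which gives the last assertion. □
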